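\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\F{\mathbb{F}}
\def\Q{\mathcal{Q}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\Y{\mathbf{Y}}

\begin{document}

\title{Asymptotically Optimal Latency-Communication Trade-Off for Row-Coded Map-Shuffle-Reduce Systems with Stragglers and Unequal Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a matrix product is computed by map-shuffle-reduce, storing linear combinations of rows protects against stragglers and also lowers the shuffling load. The concatenated scheme of Zhang and Simeone does so for servers of equal capacity, with a storage code tuned to the number of stragglers. This paper treats arbitrary capacities, straggler patterns and assignments of outputs to servers, for inputs of full column rank. One Reed--Solomon code over a large field is shown to come within a factor of four, up to rounding, of every policy that stores linear combinations of rows, even one that knows the stragglers in advance and shuffles nonlinearly. With optimized assignments and many outputs per server, the factor tends to one as the total storage of the non-stragglers grows, provided that the fractional capacities stay bounded away from one. For equal capacities, the optimal multicasting gain over all assignments is determined up to an additive term that vanishes in the same limit. Finally, a storage code that is optimal for even assignments at one latency is proved to lose one unit of gain, up to an exponentially small term, when many more servers are awaited. The Reed--Solomon code loses no more than this unit.
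\end{abstract}

\section{Introduction}

Suppose that $K$ servers, connected by a shared multicast link, have to compute $\Y=\mathbf{AX}$. All of them know $\mathbf X$, but server $k$ has room for only a fraction $\mu_k$ of $\mathbf A$. In the \emph{map phase}, each server multiplies its coded rows of $\mathbf A$ by $\mathbf X$ to obtain Intermediate Values (IVs). The servers that finish in time form a set $\Q$ of size $q$. They exchange messages in the \emph{shuffling phase}, and each of them outputs some of the $N$ columns of $\Y$ in the \emph{reduce phase}. A longer wait enlarges $\Q$ and lowers the communication load.

This trade-off was formulated in \cite{LMA}, building on the coded multicasting of \cite{LMYA}. Zhang and Simeone \cite{ZS} improved it by optimizing the rates of a Maximum Distance Separable (MDS) code concatenated with a repetition code. Their scheme requires equal capacities, and each point of its trade-off curve uses its own storage code. It assigns the columns evenly, although their definition of the optimal load allows any assignment.

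Unequal capacities have been studied without stragglers in \cite{WCJ,XT}. The guarantees given there are constant factors, either for particular assignments or relative to a system of equal servers. In the related problem of caching with offline users, Tuninetti \cite{T1,T2} used Reed--Solomon and Reed--Muller codes to remove the cost of not knowing which users will be active.

In this paper, we give one storage code that serves all sets $\Q$, together with a converse that covers all linear row codes, all assignments and all shuffling functions. For $\mathbf X$ of rank $N$ and capacities bounded away from one, they show that the optimal load is
\begin{equation}\label{headline}
(1+o(1))\,N\Big/\sum_{k\in\Q}\frac{\mu_k}{1-\mu_k}
\end{equation}
as $\sum_{k\in\Q}\mu_k$ and $N/q$ grow. For a fixed common capacity $\mu<1$, which is the setting of \cite{ZS}, we also find the next term. The best multicasting gain is $q\mu+O(1/q)$ if the storage is tuned to $q$, and this is attained with a load no larger than that of \cite{ZS}. If $1/\mu$ is an integer and the storage must also work at minimum latency, the best gain is $q\mu-1$ up to an exponentially small term.

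Section~\ref{sec:model} gives the model and recalls the result of \cite{ZS}. Section~\ref{sec:main} starts with an example, continues with the results, and ends with the general scheme and the proofs. Section~\ref{sec:end} discusses what remains open.

\textbf{Notation:} We write $[K]=\{1,\dots,K\}$, $[a]^+=\max\{a,0\}$ and $\F=\F_{2^T}$, and we set $0/0=0$. Sums over $k$ range over $\Q$ unless stated otherwise.

\section{System Model and Background}\label{sec:model}

\subsection{System Model}

We use the model of \cite{ZS}, except that the capacities may differ. Let $\mathbf A\in\F^{m\times n}$ and $\mathbf X\in\F^{n\times N}$. Server $k$ stores $\mathbf G_k\mathbf A$, where $\mathbf G_k\in\F^{\mu_km\times m}$, $0<\mu_k<1$, and $\mu_km$ is an integer. We call $(\mathbf G_k)_{k\in[K]}$ the \emph{storage code}.

\emph{Map phase:} Server $k$ computes the IVs $\mathbf G_k\Y$. The phase ends when the servers of a set $\Q$, with $|\Q|=q$, have finished. The average time $D(q)$ until this happens is the latency. Our bounds concern the load for given sets $\Q$, so they apply to any distribution of the computing times.

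\emph{Shuffling phase:} The columns are partitioned into sets $\mathcal R_k$, $k\in\Q$, of sizes $N_k\ge0$. The assignment is \emph{even} if all $N_k$ equal $N/q$. Server $k\in\Q$ multicasts a bit string $M_k$ of fixed length, which is an arbitrary function of its IVs. The assignment and the functions may depend on $\Q$ and $\mathbf X$.

\emph{Reduce phase:} From its IVs and the messages, server $k$ must recover the submatrix $\Y_k$ formed by the columns in $\mathcal R_k$, whatever the value of $\mathbf A$.

\emph{Performance criteria:} The load $L$ is the total length of the messages divided by $mT$. \emph{All lower bounds and optimality claims assume that $\mathbf X$ has rank $N$}, since otherwise some columns are known combinations of others. The schemes work for every $\mathbf X$. For a set $\Q$, let
\begin{equation}\label{params}
t=\sum_k\mu_k,\qquad \Gamma=\sum_k\frac{\mu_k}{1-\mu_k},\qquad
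v=\sum_k\mu_k(1-\mu_k),\qquad \mu=\max_{k\in\Q}\mu_k .
\end{equation}
The task is feasible only if $t\ge1$. We denote by $L^*(\Q)$ the least load on $\Q$ over all storage codes, assignments and shuffling functions. In this minimum the storage code may be chosen with knowledge of $\Q$.

For equal capacities, let $L(q)$ be the largest load of a policy over the sets of size $q$, and let
\[
g(q)=N(1-\mu)/L(q)
\]
be its \emph{multicasting gain}. The supremum of $g(q)$ over $m$, $N$, $T$ and all policies is denoted by $g^*(q)$. It describes the optimal latency-load curve of \cite{ZS}.

\subsection{Background}

For equal capacities, the scheme of \cite{ZS} expands the rows by a factor $r_1$ with an MDS code, and stores each coded row at $r_2$ servers. It uses the capacity $\mu'=r_1r_2/K\le\mu$ and an even assignment. For each feasible pair $(r_1,r_2)$, the load in \cite[Proposition~2]{ZS} has the form
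\begin{equation}\label{zs}
N\sum_{j=1}^{q-1}\frac{B'_j}{j},\qquad\text{with}\quad
0\le B'_j\le r_1\frac{\binom{q-1}{j}\binom{K-q}{r_2-j}}{\binom{K}{r_2}},\quad
\sum_{j=1}^{q-1}B'_j=1-\mu' .
\end{equation}
Here $B'_j$ is the fraction of a column delivered with gain $j$, and the largest gains are used first. The pair $(r_1,r_2)$ is then optimized for the given $q$.

\section{Improved Coding Scheme Based on Conjugate Evaluations}\label{sec:main}

The scheme below stores no row twice. Column $i$ of $\Y$ is read as the coefficient list of a polynomial $y_i(z)$ of degree less than $m$. Coded row $r$ is $(1,\alpha_r,\dots,\alpha_r^{m-1})\mathbf A$, so its IVs are the values $y_i(\alpha_r)$. The points are chosen so that, for each $r$, an automorphism $\sigma_r$ of $\F$ moves $\alpha_r$ and fixes all the other points. If $\sigma y$ is the polynomial obtained by applying an automorphism $\sigma$ to the coefficients of $y$, then
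\begin{equation}\label{conj}
(\sigma_r^{-a}y)(\alpha_{r'})=
\begin{cases}
\sigma_r^{-a}\big(y(\alpha_{r'})\big),& r'\ne r,\\
\sigma_r^{-a}\big(y(\sigma_r^a\alpha_r)\big),& r'=r.
\end{cases}
\end{equation}
Thus $\sigma_r^{-a}y$ carries a new value of $y$ at row $r$, while it can be computed, and hence cancelled, at every other row.

\subsection{Illustrative Example}

Take $K=8$ and $m=3$. Servers $1,\dots,4$ have capacity $1/3$, and servers $5,\dots,8$ have capacity $2/3$.

\emph{Map phase:} Server $k\le4$ stores row $k$. Servers $5,6,7,8$ store the pairs of rows $\{5,6\}$, $\{7,8\}$, $\{9,10\}$, $\{11,12\}$. Suppose that $\Q=\{1,2,3,5,6,7\}$ and $N=6$. Column $i$ is assigned to the owner of row $i+4$, which has two values of $y_i$ and needs a third.

\emph{Shuffling phase:} Let $S=\sum_{i=1}^6\sigma_{i+4}^{-1}y_i$. By \eqref{conj}, servers $1,2,3$ can compute and send $S(\alpha_1),S(\alpha_2),S(\alpha_3)$. All servers then interpolate $S$. The owner of row $i+4$ evaluates $S$ at $\alpha_{i+4}$, cancels five terms, and obtains $y_i(\sigma_{i+4}\alpha_{i+4})$.

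Three symbols are sent, so $L=1$. Unicasting has load $2$. The scheme of \cite{ZS}, run at the common capacity $1/3$, has load at least $2$ for six columns, by Proposition~\ref{p:equal} below. If instead $\Q=\{5,6,7,8\}$, the storage need not change: rows $5,6,7$ transmit, and the other five rows complete five columns with load $1$.

\subsection{Main Result}

We begin with the load of the general scheme. The number $\beta_km$ below counts the rows of server $k$ that are used for transmission.

\begin{proposition}\label{p:ach}
For all $K$, $m$ and $\mu_1,\dots,\mu_K$, there is an integer $T_0$ such that, whenever $T_0$ divides $T$, a single Reed--Solomon storage code has the following property. Let $\Q$ be any set with $t\ge1$, and let $\beta_k\in[0,\mu_k]$ be multiples of $1/m$ with $\sum_k\beta_k=1$. Then, for every assignment and every integer $J\ge0$, the code achieves the load
\begin{equation}\label{ach}
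J+\sum_k\big[N_k(1-\mu_k)-J(\mu_k-\beta_k)\big]^+ .
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

The converse says that server $k$ can benefit from at most a fraction $\mu_k$ of the transmission, apart from a bounded excess shared by all servers.

\begin{proposition}\label{p:conv}
Let $\mathbf X$ have rank $N$. Every policy with load $L$ on $\Q$ satisfies
\begin{equation}\label{conv1}
\sum_k\big[N_k(1-\mu_k)-\mu_kL\big]^+\le 2L .
\end{equation}
If $v>4$, it also satisfies
\begin{equation}\label{conv2}
\sum_kN_k(1-\mu_k)\le\Big(t+\frac1{2(v-4)}\Big)L .
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

Together, these two statements give our main result.

\begin{proposition}\label{p:main}
Let $\mathbf X$ have rank $N$, let $T_0$ divide $T$, and let $\Q$ be any set with $t\ge1$.
\begin{enumerate}
\item If some policy has load $L$ on $\Q$, then the code of Proposition~\ref{p:ach} achieves load at most $4L+1$ with the same assignment.
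\item If $\Gamma>1/(1-\mu)$, then the load $L_{\rm RS}$ of this code with the best assignment satisfies
\begin{equation}\label{sandwich}
\frac{N}{\Gamma+\frac2{1-\mu}}\le L^*(\Q)\le L_{\rm RS}\le
\Bigg\lceil\frac{N+q}{\Gamma-\frac1{1-\mu}}\Bigg\rceil .
\end{equation}
\end{enumerate}
In particular, both $L^*(\Q)$ and $L_{\rm RS}$ are given by \eqref{headline} when $t\to\infty$, $N/q\to\infty$ and $\mu$ is bounded away from one.
\end{proposition}
\begin{proof}
Fix any admissible $(\beta_k)$, which exists because $t\ge1$. For part 1, take $J=\lceil L\rceil$. The $k$th summand of \eqref{ach} is at most $[N_k(1-\mu_k)-\mu_kL]^++\beta_kL$. By \eqref{conv1}, the summands total at most $3L$.

For part 2, inequality \eqref{conv1} gives $N-\Gamma L\le 2L/(1-\mu)$, which is the lower bound. Next, let $J$ be the right side of \eqref{sandwich}. Then
\[
\sum_k\Big\lfloor\frac{J(\mu_k-\beta_k)}{1-\mu_k}\Big\rfloor\ge J\Big(\Gamma-\frac1{1-\mu}\Big)-q\ge N .
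\]
Hence some assignment makes every summand of \eqref{ach} vanish. The last claim follows from $t\le\Gamma\le q/(1-\mu)$.
\end{proof}

\begin{remark}
Evaluation points of distinct prime degrees were used by Tamo, Ye and Barg \cite{TYB} to repair Reed--Solomon codes. Giving each receiver its own shift, invisible to the others, parallels the caching scheme of \cite{YCTC}. The fractions $\beta_k$ and the assignment in the proof above correspond to the compulsory files and the shuffle-aware assignment of Xu and Tao \cite{XT}. In that work the fractions are fixed at storage time, whereas here they are chosen after the stragglers are known.
\end{remark}

For equal capacities, where $t=q\mu$ and $v=q\mu(1-\mu)$, the bounds can be sharpened. The answer depends on whether the storage may be tuned to $q$.

\begin{proposition}\label{p:equal}
Let all capacities equal $\mu$, let $1/\mu\le q\le K$, and let $\mathbf X$ have rank $N$. Write $t=s+\phi$, with $s$ an integer and $0\le\phi<1$. For suitable $m$, $N$ and $T$, a storage code tuned to $q$ achieves
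\begin{equation}\label{tuned}
L(q)=\frac Nt\Big(1-\mu+\frac{\phi(1-\phi)}{s(s+1)}\Big),
\end{equation}
which never exceeds \eqref{zs}. Every policy with even assignments has $g(q)\le t$. Over all assignments, and for $v>4$,
\begin{equation}\label{second}
t-\frac1{2v}\le g^*(q)\le t+\frac1{2(v-4)} .
\end{equation}
\end{proposition}

\begin{proposition}\label{p:price}
Let all capacities equal $\mu$, and let $\mathbf X$ have rank $N$. Suppose that a storage code attains $g(q_0)=q_0\mu$ with even assignments. Let $q_0\le q\le K$ and $p=\lfloor q/q_0\rfloor$. Then every policy using this code, with any assignment and any shuffling functions, has
\begin{equation}\label{price}
g(q)\le q\mu-1+\frac{p(p+1)}{(q_0\mu+1)^{p-1}} .
\end{equation}
\end{proposition}
\begin{proof}
Both propositions are proved in Section~\ref{sec:proofs}.
\end{proof}

\begin{remark}
If $q_0=1/\mu$ is an integer, every storage code that works with any $q_0$ servers meets the hypothesis of Proposition~\ref{p:price}, by unicasting. On the other hand, taking $J=m(1-\mu)$ and $N_k=m(\mu-\beta_k)$ in \eqref{ach} gives gain $q\mu-1$ for every $q>1/\mu$. Among the codes that work at minimum latency, the Reed--Solomon code is therefore optimal up to the last term of \eqref{price}. For equal capacities it can be worse than a tuned code, including that of \cite{ZS}. The improvement over \eqref{zs} for all parameters is given by \eqref{tuned}.
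\end{remark}

\begin{remark}
Uneven assignments can beat \eqref{tuned}. Let $K=4$, $q=3$ and $m=4$, and store the uncoded rows $\{1,2\}$, $\{3,4\}$, $\{1,3\}$, $\{2,4\}$. Any three servers include two with complementary contents. Assign one column to each of these two. One sum sent by the third server and two unicasts complete the task. The load is $3N/8$, while \eqref{tuned} equals $5N/12$.
\end{remark}

As a numerical illustration, let $\Q$ contain $50$ servers of capacity $1/3$ and $50$ of capacity $2/3$, so that $\Gamma=125$. With three small servers transmitting, Proposition~\ref{p:ach} gives $L=N/123.5$ for suitable $N$, and no policy goes below $N/131$. For equal capacities $\mu=1/2$ and $q=40$, the optimal gain lies between $20$ and $20+1/12$. For codes that also work with any two servers, it lies between $19$ and $19.001$. In the example of \cite{ZS}, with $K=6$, $q=4$, $\mu=1/2$ and $N=12$, formula \eqref{tuned} gives load $3$ instead of $3.8$, using $m=6$ rows.

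\subsection{General Scheme and Proofs of Propositions \ref{p:ach}, \ref{p:conv}, \ref{p:equal} and \ref{p:price}}\label{sec:proofs}

\subsubsection{The scheme and Proposition~\ref{p:ach}}

The construction follows the example.

\emph{Map phase:} Associate distinct primes $\pi_r\ge m$ with the $\sum_{k\in[K]}\mu_km$ coded rows, and let $T_0$ be their product. If $T_0$ divides $T$, then $\F$ contains each field $\F_{2^{\pi_r}}$. Choose $\alpha_r\in\F_{2^{\pi_r}}\setminus\F_2$. Choose also a positive integer $n_r$ that is congruent to $1$ modulo $\pi_r$ and divisible by the other chosen primes, and let $\sigma_r(x)=x^{2^{n_r}}$. This automorphism fixes $\alpha_{r'}$ for $r'\neq r$, so \eqref{conj} holds.

The orbit of $\alpha_r$ under $\sigma_r$ has $\pi_r$ elements. Orbits of different rows are disjoint, because their subfields meet only in $\F_2$. Hence the points $\sigma_r^a\alpha_r$, for all rows $r$ and $0\le a<m$, are distinct.

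\emph{Shuffling phase:} Mark $\beta_km$ rows of server $k\in\Q$ as \emph{sending}, and its other rows as \emph{listening}. There are $m$ sending rows in total. The shuffle has $J$ rounds. In each round, a listening row $r$ of server $k$ may request a column $i_r\in\mathcal R_k$ with an exponent $a_r\in[m-1]$. Let
\[
S=\sum_{r}\sigma_r^{-a_r}y_{i_r},
\]
where the sum is over the requests of the round. For each sending row $r'$, its owner computes $S(\alpha_{r'})$ by \eqref{conj} and multicasts it. A round thus has load $1$, and it reveals $S$, whose degree is less than $m$. The owner of a requesting row $r$ evaluates $S(\alpha_r)$, cancels the other terms by \eqref{conj}, and learns $y_{i_r}(\sigma_r^{a_r}\alpha_r)$.

Server $k$ can make $Jm(\mu_k-\beta_k)$ requests, and it needs $m(1-\mu_k)\le m-1$ more values of each of its columns. It makes as many of the needed requests as it can, with distinct exponents for the same column. Any values still missing are unicast from rows of the other servers in $\Q$. There are at least $m(1-\mu_k)$ such rows, since $t\ge1$. The total load is \eqref{ach}.

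\emph{Reduce phase:} Each server now knows each of its polynomials at $m$ distinct points, and interpolates it.

\subsubsection{Tools for the lower bounds}

Fix $\Q$ and a policy, and let $\mathbf A$ be uniformly distributed. Since $\mathbf X$ has rank $N$, the matrix $\Y$ is uniform as well. Entropies are measured in units of $mT$ bits. Let $M=(M_k)_{k\in\Q}$ and $\ell=H(M)$. We have $0<\ell\le L$, where positivity holds because no server can compute a column alone.

Let $E=\F^{1\times m}$, and put $d(U)=\dim(U)/m$ for a subspace $U\subseteq E$. The row space $V_k$ of $\mathbf G_k$ satisfies $d(V_k)\le\mu_k$.

A \emph{view} is a tuple $P=(P_j)_{j\in\Q}$ of subspaces of $E$. It also stands for the random variable $(\mathbf u\Y_j:\mathbf u\in P_j,\ j\in\Q)$. Sums, intersections and inclusions of views are taken componentwise, and a subspace is identified with the corresponding constant view. Define
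\[
e(P)=I(M;P).
\]
This function is nondecreasing, with $e(0)=0$ and $e(E)=\ell$. Since $H(P)=\sum_jN_jd(P_j)$, two views $P,P'$ are independent given $P\cap P'$. It follows that $I(M;P\mid P\cap P')\le I(M;P\mid P')$. In other words, $e$ is \emph{supermodular}:
\begin{equation}\label{super}
e(P)+e(P')\le e(P+P')+e(P\cap P').
\end{equation}
For a chain of views $W_0\subseteq\dots\subseteq W_r$ and a view $P$ with $W_0\subseteq P\subseteq W_r$, we deduce that
\begin{equation}\label{slice}
e(P)-e(W_0)\le\sum_{b=1}^r\big[e\big(W_{b-1}+(P\cap W_b)\big)-e(W_{b-1})\big].
\end{equation}
Indeed, apply \eqref{super} to $P+W_{b-1}$ and $W_b$, whose intersection is $W_{b-1}+(P\cap W_b)$, and sum over $b$.

Let $P^k$ be the view with component $E$ at $k$ and $V_k$ elsewhere. It consists of the IVs and the outputs of server $k$. A \emph{layer} is a pair of subspaces $U\subseteq U'$. For a layer, define
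\begin{align*}
w(U,U')&=d(U')-d(U), & \ell(U,U')&=e(U')-e(U),\\
u_k(U,U')&=d(V_k\cap U')-d(V_k\cap U), & c_k(U,U')&=H(M_k\mid U)-H(M_k\mid U'),\\
h_k(U,U')&=e\big(U+(P^k\cap U')\big)-e(U).
\end{align*}
All five quantities are nonnegative. When a layer is subdivided by a chain of subspaces, the first four are additive, and $h_k$ is subadditive by \eqref{slice}.

The requirements on the policy enter through two inequalities, valid for every subspace $U$:
\begin{align}
h_k(U,E)&\ge c_k(U,E)+N_k\big(w(U,E)-u_k(U,E)\big),\label{dec}\\
\sum_kc_k(U,E)&\ge\ell(U,E).\label{enc}
\end{align}
For \eqref{dec}, write $h_k(U,E)=I(M;V_k\mid U)+I(M;\Y_k\mid U+V_k)$. The first term is at least $H(M_k\mid U)$, because $M_k$ is a function of the view $V_k$. By decodability, the second equals $H(\Y_k\mid U+V_k)=N_k(1-d(U+V_k))$. Finally, $d(U+V_k)=d(U)+u_k(U,E)$. Inequality \eqref{enc} states that $\sum_kH(M_k\mid U)\ge H(M\mid U)$.

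We shall subdivide layers in the manner of Harder and Narasimhan \cite{HN}. Given a nondecreasing function $f$ on subspaces, a \emph{steepest chain} for $f$ from $U$ to $U'$ starts at $W_0=U$. Until $U'$ is reached, $W_b$ is chosen to maximize the slope
\[
\frac{f(W)-f(W_{b-1})}{d(W)-d(W_{b-1})}\qquad\text{over } W_{b-1}\subsetneq W\subseteq U'.
\]
The successive slopes are nonnegative. They are nonincreasing, since otherwise $W_{b+1}$ would have been a better choice than $W_b$.

We also use summation by parts. If all tail sums of a finite sequence are nonpositive, then so is its sum with nonnegative nondecreasing weights. The same holds for initial sums and nonnegative nonincreasing weights.

\begin{lemma}\label{l:bl}
Let $f$ be a nondecreasing supermodular function on the subspaces of a finite vector space $Z$, with $f(0)=0$. Let $\tau\ge0$, and let subspaces $Z_i$ satisfy $\sum_i\dim(Z_i\cap W)\le\tau\dim W$ for all subspaces $W$. Then $\sum_if(Z_i)\le\tau f(Z)$.
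\end{lemma}

This is a form of the discrete Brascamp--Lieb inequality \cite{BCCT,CDKSY}. The Appendix contains a proof.

\begin{lemma}\label{l:layer}
Let $\A,\B\subseteq\Q$ be disjoint and let $\tau\ge0$. Let $(U,U')$ be a layer such that $\sum_{k\in\B}u_k(U,W)\le\tau\, w(U,W)$ whenever $U\subseteq W\subseteq U'$. For $\mathcal C\subseteq\Q$, denote by $W_{\mathcal C}$ the view equal to $U'$ on $\mathcal C$ and to $U$ elsewhere. Then
\begin{equation}\label{layer}
\sum_{k\in\B}\big[e\big(W_\A+(P^k\cap U')\big)-e(W_\A)\big]
\le\tau\big[e(U')-e(W_\A)\big]+e(W_{\A\cup\B})-e(W_\A).
\end{equation}
In particular, $\sum_{k\in\B}h_k(U,U')\le(\tau+1)\ell(U,U')$.
\end{lemma}
\begin{proof}
Form a chain of views from $W_\A$ to $U'$ by raising the components outside $\A$ one at a time, starting with those in $\B$. At the step for component $j$, let $f_j(W)$ be the increase of $e$ when this component is raised from $U$ to $W$. By \eqref{slice}, the $k$th term on the left of \eqref{layer} is at most
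\[
f_k(U')+\sum_{j\in\Q\setminus\A}f_j\big(U+(V_k\cap U')\big).
\]
Each $f_j$ is a nondecreasing supermodular function on the subspaces of $U'/U$ that vanishes at zero. The images of $V_k\cap U'$, $k\in\B$, in this quotient meet the hypothesis of Lemma~\ref{l:bl}. Summing over $k\in\B$ therefore gives at most
\[
\sum_{k\in\B}f_k(U')+\tau\sum_{j\in\Q\setminus\A}f_j(U').
\]
Both sums telescope, and \eqref{layer} follows. The last claim follows by taking $\A=\varnothing$.
\end{proof}

The next lemma replaces the hypothesis on the storage by a hypothesis on the messages. This is what allows each server to be treated separately later on.

\begin{lemma}\label{l:excess}
Let $\lambda\ge0$. If $\ell(U,W)\le\lambda\,w(U,W)$ whenever $U\subseteq W\subseteq U'$, then
\[
\sum_k\big[h_k(U,U')-\lambda u_k(U,U')\big]^+\le\ell(U,U').
\]
\end{lemma}
\begin{proof}
Let $\B$ index the positive terms. Take a steepest chain from $U$ to $U'$ for the function $W\mapsto\sum_{k\in\B}d(V_k\cap W)$. Let $\tau_b$, $w_b$ and $\ell_b$ be the slope and the values of $w$ and $\ell$ on its $b$th layer. Subadditivity and Lemma~\ref{l:layer} give
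\[
\sum_{k\in\B}h_k(U,U')\le\ell(U,U')+\sum_b\tau_b\ell_b .
\]
The initial sums of $\ell_b-\lambda w_b$ are nonpositive by hypothesis. Summation by parts yields
\[
\sum_b\tau_b\ell_b\le\lambda\sum_b\tau_bw_b=\lambda\sum_{k\in\B}u_k(U,U'),
\]
which proves the claim.
\end{proof}

\subsubsection{Proof of Proposition~\ref{p:conv}}

Take a steepest chain for $e$ from $0$ to $E$. Write $w_b,\ell_b,u_{kb},c_{kb},h_{kb}$ for the quantities of its $b$th layer, and write its slope as $\theta_b\ell$. Then $\theta_b$ is nonincreasing, and
\begin{equation}\label{norm}
\ell_b=\ell\theta_bw_b,\qquad \sum_bw_b=\sum_bw_b\theta_b=1,\qquad \sum_bu_{kb}\le\mu_k .
\end{equation}
Let $\epsilon_{kb}=[h_{kb}-\theta_b\ell u_{kb}]^+$. Lemma~\ref{l:excess} gives
\begin{equation}\label{eps}
\sum_k\epsilon_{kb}\le\ell_b .
\end{equation}
In particular, $\epsilon_{kb}=0$ if $\theta_b=0$.

Put $\rho_k=N_k/\ell$. Apply \eqref{dec} with $U$ equal to the lower end of layer $a$, and use the subadditivity of $h_k$. For every $k$ and $a$, we obtain
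\begin{equation}\label{tail}
\sum_{b\ge a}\Big[\rho_kw_b+\frac{c_{kb}-\epsilon_{kb}}{\ell}-(\rho_k+\theta_b)u_{kb}\Big]\le0 .
\end{equation}
Define
\[
\delta_k=\rho_k(1-\mu_k)-\mu_k,\qquad \nu_k=\frac{\rho_k}{1+\rho_k},\qquad
\chi=\sum_bw_b\frac{(\theta_b-1)^2}{\max\{1,\theta_b\}} .
\]
We claim that
\begin{equation}\label{each}
\delta_k+\chi\,\nu_k(1-\nu_k)\le\frac1\ell\sum_b
\Big[\frac{\epsilon_{kb}}{\min\{1,\theta_b\}}-\frac{c_{kb}}{\max\{1,\theta_b\}}\Big].
\end{equation}

\emph{Case 1:} $N_k>0$. The weights $\omega_b=(1+\rho_k)/(\theta_b+\rho_k)$ are positive and nondecreasing. Summing \eqref{tail} by parts gives
\begin{equation}\label{weighted}
\rho_k\sum_bw_b\omega_b-(1+\rho_k)\mu_k\le\frac1\ell\sum_b\omega_b(\epsilon_{kb}-c_{kb}).
\end{equation}
Each $\omega_b$ lies between $1/\max\{1,\theta_b\}$ and $1/\min\{1,\theta_b\}$. Hence the right side of \eqref{weighted} is at most that of \eqref{each}. For the left side, use the identity
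\[
\omega_b=1-\frac{\theta_b-1}{1+\rho_k}+\frac{(\theta_b-1)^2}{(1+\rho_k)(\theta_b+\rho_k)}
\]
and the bound $\theta_b+\rho_k\le(1+\rho_k)\max\{1,\theta_b\}$. With \eqref{norm}, they give $\sum_bw_b\omega_b\ge1+\chi/(1+\rho_k)^2$. Since $\rho_k/(1+\rho_k)^2=\nu_k(1-\nu_k)$, inequality \eqref{each} follows.

\emph{Case 2:} $N_k=0$. Here $\delta_k=-\mu_k$ and $\nu_k=0$. Summing \eqref{tail} by parts with weights $1/\max\{1,\theta_b\}$ gives
\[
-\mu_k\le\frac1\ell\sum_b\frac{\epsilon_{kb}-c_{kb}}{\max\{1,\theta_b\}},
\]
which implies \eqref{each}.

Now drop the terms in $\chi$ and $c_{kb}$ from \eqref{each}, take positive parts, and sum over $k$. By \eqref{norm} and \eqref{eps},
\begin{equation}\label{two}
\sum_k[\delta_k]^+\le\sum_bw_b\max\{1,\theta_b\}\le2 .
\end{equation}
This is \eqref{conv1} with $\ell$ in place of $L$. It implies \eqref{conv1}, because $\ell\le L$.

For \eqref{conv2}, it suffices to show that $\sum_k\delta_k\le1/(2(v-4))$. We may assume that $\sum_k\delta_k>0$, so that $\sum_k|\delta_k|\le4$ by \eqref{two}. We have $\delta_k=(1+\rho_k)(\nu_k-\mu_k)$, and the function $x(1-x)$ is $1$-Lipschitz on $[0,1]$. Therefore $\sum_k\nu_k(1-\nu_k)\ge v-4$. Next, \eqref{enc} and summation by parts give
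\[
\frac1\ell\sum_b\frac{\sum_kc_{kb}}{\max\{1,\theta_b\}}\ge\sum_bw_b\min\{1,\theta_b\}.
\]
Summing \eqref{each} over $k$, we conclude that
\[
\sum_k\delta_k\le\sum_bw_b|\theta_b-1|-(v-4)\chi\le\sqrt{2\chi}-(v-4)\chi\le\frac1{2(v-4)} .
\]
The middle step uses the Cauchy--Schwarz inequality and the second inequality of \eqref{two}.

\subsubsection{Proof of Proposition~\ref{p:equal}}

The tuned code uses exterior powers, as do the determinant codes of \cite{EM}. Its purpose is the same as that of the embeddings in \cite{T1,T2}, namely to make any $q$ servers look like a system without stragglers.

\emph{Achievability:} First let $t=s$ be an integer, and take $m=\binom qs$ and $2^T\ge K$. Choose Vandermonde vectors $\mathbf b_1,\dots,\mathbf b_K\in\F^q$, any $q$ of which are independent. Identify $E$ with $\bigwedge^s\F^q$, and set $V_k=\mathbf b_k\wedge\bigwedge^{s-1}\F^q$.

For any $\Q$, the products $\bigwedge_{j\in\mathcal S}\mathbf b_j$, with $\mathcal S\subseteq\Q$ and $|\mathcal S|=s$, form a basis of $E$. For $k\in\Q$, those with $k\in\mathcal S$ form a basis of $V_k$. Thus $d(V_k)=s/q$, and each set of $s$ servers in $\Q$ can compute the IVs of one basis row.

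Let $qs$ divide $N$, assign the columns evenly, and shuffle as in \cite{LMYA}. In each group of $s+1$ servers, each member needs $N/q$ IVs known to the other $s$ members. These IVs are split equally among those $s$ members, and each member multicasts the sum of the $s$ parts allotted to it. Every receiver knows all parts in a sum except its own. The load is
\[
\binom q{s+1}\frac{(s+1)N}{qsm}=N\Big(\frac1s-\frac1q\Big).
\]

For general $t$, apply this construction blockwise, with parameters $s$ and $s+1$, to fractions $1-\phi$ and $\phi$ of the rows. The load is $N\psi(t)$, where $\psi$ is the piecewise linear interpolation of $j\mapsto1/j-1/q$ on $[q]$. This equals \eqref{tuned}.

Since $\phi(1-\phi)\le1/4$ and $s(s+1)\ge t^2/2$, the gain is at least $t-1/(2v)$. The upper bound in \eqref{second} is \eqref{conv2}.

\emph{Comparison with \eqref{zs}:} For $1\le j<q$, put $a_j=qB'_j/(q-j)$. Then $a_j\le r_1\binom qj\binom{K-q}{r_2-j}/\binom K{r_2}$. The mean of the hypergeometric distribution gives $\sum_jja_j\le q\mu'$. Since $\sum_ja_j(1-j/q)=1-\mu'$, it follows that $\sum_ja_j\le1$.

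Placing the remaining mass at $j=q$ yields a probability distribution on $[q]$ with mean $q\mu'\le t$. The load \eqref{zs} equals $N\sum_ja_j\psi(j)$. This is at least $N\psi(t)$, because $\psi$ is convex and decreasing.

\emph{Even assignments:} Take a steepest chain from $0$ to $E$ for the function $W\mapsto\sum_kd(V_k\cap W)$, with slopes $\tau_b$. Sum \eqref{dec} over $k$, and apply \eqref{enc}, subadditivity and Lemma~\ref{l:layer}. For every $a$, this gives
\[
\sum_{b\ge a}\Big[\frac Nq(q-\tau_b)w_b-\tau_b\ell_b\Big]\le0 .
\]
The inequality for the last layer shows that all slopes are positive. Now sum by parts with weights $1/\tau_b$. Since $\sum_bw_b\tau_b\le t$, Jensen's inequality gives
\[
L\ge\ell\ge N\Big(\sum_b\frac{w_b}{\tau_b}-\frac1q\Big)\ge\frac{N(1-\mu)}t .
\]
Hence $g(q)\le t$. For later use, note that equality forces all $\tau_b$ to equal $t$. By the choice of the first slope, we then have
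\begin{equation}\label{stable}
\sum_kd(V_k\cap W)\le t\,d(W)\qquad\text{for every subspace }W .
\end{equation}

\subsubsection{Proof of Proposition~\ref{p:price}}

Let $t_0=q_0\mu\ge1$ and $\kappa=q/q_0$. By hypothesis, \eqref{stable} holds with $t_0$ in place of $t$ for every set of $q_0$ servers.

Fix a policy on a set $\Q$ of size $q$. Let $\A,\B\subseteq\Q$ be disjoint, with $|\B|=q_0$, and write $\Y_\A=(\Y_k)_{k\in\A}$. Lemma~\ref{l:layer}, applied to the layer $(0,E)$, gives
\begin{equation}\label{group}
\sum_{k\in\B}I(M;P^k\mid\Y_\A)\le t_0H(M\mid\Y_\A)+I(M;\Y_\B\mid\Y_\A).
\end{equation}
As in the proof of \eqref{dec}, the $k$th term on the left is at least $N_k(1-\mu)+H(M_k\mid\Y_\A)$. Let $M_{<k}$ denote the messages of the servers preceding $k$ in a fixed order of $\Q$. Then
\[
H(M_k\mid\Y_\A)\ge H(M_k\mid M_{<k})-I(M_k;\Y_\A\mid M_{<k}).
\]
Over all $k\in\Q$, the entropies on the right sum to $\ell$. The mutual informations are nonnegative and sum to $I(M;\Y_\A)$.

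Let $e_j$ be the average of $I(M;\Y_\A)$ over the sets $\A$ of size $jq_0$. For $0\le j<p$, average \eqref{group} over uniformly chosen disjoint sets with $|\A|=jq_0$ and $|\B|=q_0$. Each server lies in $\B$ with probability $1/\kappa$. Given $\A$, each server outside $\A$ lies in $\B$ with probability $1/(\kappa-j)$. Hence
\[
\frac{N(1-\mu)+\ell}{\kappa}-\frac{e_j}{\kappa-j}\le t_0(\ell-e_j)+e_{j+1}-e_j .
\]
Put $\eta=\big(N(1-\mu)-(q\mu-1)\ell\big)/\kappa$. Since $\kappa\ge p$, the last inequality implies
\[
e_{j+1}\ge\eta+\Big(t_0+1-\frac1{p-j}\Big)e_j .
\]
If $\eta\le0$, then \eqref{price} holds. Otherwise, start from $e_1\ge\eta$ and iterate. Since $t_0\ge1$, we have $t_0+1-1/r\ge(t_0+1)r/(r+1)$ for all $r\ge1$. Therefore
\[
\ell\ge e_p\ge\eta\prod_{r=1}^{p-1}\Big(t_0+1-\frac1r\Big)\ge\eta\,\frac{(t_0+1)^{p-1}}p .
\]
Together with $\kappa<p+1$ and $\ell\le L$, this gives \eqref{price}.

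\section{Concluding Remarks}\label{sec:end}

For row-coded storage and inputs of full column rank, we have determined the shuffling load to first order for unequal servers, in the limit stated in Proposition~\ref{p:main}. One Reed--Solomon code attains it for all straggler patterns. For equal servers, the optimal gain over all assignments is given by \eqref{second}, and a code that is optimal for even assignments at a much smaller latency gives up essentially one unit of it.

Three questions remain open. The first is the exact value of $g^*(q)$ within \eqref{second}, and of the additive constant in \eqref{sandwich}. The second is whether the converse extends to storage that is not a linear code on the rows. The third is whether the symbol length can be made practical: Proposition~\ref{p:ach} does not need many rows, but its $T_0$ is at least exponential in $K$.

\appendix
We prove Lemma~\ref{l:bl} in a weighted form, by induction on $\dim Z$, splitting at critical subspaces as in \cite{BCCT}. Consider nonnegative weights $\gamma(V)$ on the nonzero subspaces of $Z$ such that
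\begin{equation}\label{hyp}
\sum_V\gamma(V)\dim(V\cap W)\le\tau\dim W\qquad\text{for every subspace }W .
\end{equation}
We show that $\sum_V\gamma(V)f(V)\le\tau f(Z)$. Since \eqref{hyp} implies $\gamma(V)\le\tau$, these weights form a compact set. Choose $\gamma$ to maximize $\sum_V\gamma(V)f(V)$ and, subject to this, to maximize $\sum_V\gamma(V)(\dim V)^2$. We may assume that $\gamma\ne0$.

\emph{Case 1:} Equality holds in \eqref{hyp} for some $W$ other than $0$ and $Z$. The subspaces $V\cap W$, with weights $\gamma(V)$, satisfy \eqref{hyp} in $W$. For $W'\supseteq W$, we have
\[
\dim\big(((V+W)\cap W')/W\big)=\dim(V\cap W')-\dim(V\cap W).
\]
By the assumed equality, the subspaces $(V+W)/W$ therefore satisfy \eqref{hyp} in $Z/W$. Supermodularity gives $f(V)\le f(V\cap W)+[f(V+W)-f(W)]$. Apply the induction hypothesis to $f$ on $W$ and to $f-f(W)$ on $Z/W$. The weighted sum is at most $\tau f(W)+\tau[f(Z)-f(W)]=\tau f(Z)$.

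\emph{Case 2:} Inequality \eqref{hyp} is strict for all such $W$. Suppose that two subspaces $V,V'$ of positive weight are not nested. Remove a small weight from each, and add that weight to each of $V\cap V'$ and $V+V'$, discarding any weight on the zero subspace. This preserves \eqref{hyp}, because its left side is unchanged for $W=Z$. The first objective does not decrease and the second increases, which contradicts the choice of $\gamma$.

The subspaces of positive weight thus form a chain. Taking $W$ to be the smallest of them in \eqref{hyp} gives $\sum_V\gamma(V)\le\tau$. The claim follows because $f$ is nondecreasing. This case also covers $\dim Z=1$.

\end{document}
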